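# The storage cost of sliced inverse regression on a Gaussian data stream: a transition near block size $p-\sqrt p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations from a single index model arrive in blocks of size $n\le 2p$. The regressor is a centered Gaussian vector in $\mathbb R^p$ with unknown covariance matrix. Each block may be processed freely, but only $S$ bits are carried to the next one. We ask how large $S$ must be to estimate the EDR (Effective Dimension Reduction) direction from nearly as few observations as pooled SIR (Sliced Inverse Regression), namely between $Cp\log^2p$ and $p\,\mathrm{polylog}(p)$. Accuracy is measured by the correlation between the true and estimated indices. It is required uniformly over condition numbers up to a polynomial bound $\kappa\ge Cp^2\log p$. Up to powers of $\log p$, the answer is
$$p+(p-n)_+^2 .$$
Nearly linear storage is thus possible exactly when blocks fall short of the dimension by at most about $\sqrt p$ observations. The upper bound comes from a link-free estimator based on a multiscale back substitution. On longer streams, it has the same first order expansion as pooled SIR. The lower bound holds for all procedures, already with a linear link. An extension of the estimator to multiple indices is given.

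**Keywords:** Sliced Inverse Regression (SIR), data stream, storage, lower bound, Wishart distribution.

## 1 Introduction

In a single index model, a real response $Y$ is related to a regressor $X\in\mathbb R^p$ with covariance matrix $\Sigma$ by
$$Y=f(X'\beta,\varepsilon),\tag{1}$$
where $\varepsilon$ is independent of $X$ and $f$ is unknown. SIR (Duan and Li, 1991; Li, 1991) estimates the direction of $\beta$ without estimating $f$. Following Li (1991), the quality of an estimate $b$ is measured by
$$R^2(b)=\frac{(b'\Sigma\beta)^2}{(b'\Sigma b)(\beta'\Sigma\beta)},\qquad R^2(0)=0 .$$
Under standard conditions, SIR on $N$ observations is consistent when $p/N\to0$ (Lin *et al.*, 2018). It is affine equivariant, so the conditioning of $\Sigma$ has no effect on $R^2$.

Chavent *et al.* (2014) considered data arriving by blocks, when the pooled sample is too large to keep. Their method, SIRds, runs SIR on each block and stores only the resulting directions. It requires the block size $n$ to exceed $p$. They point out that $n$ should in fact be large with respect to $p$, and they observe a loss of accuracy compared with pooling. Recursive versions of SIR (Bercu *et al.*, 2015; Cai *et al.*, 2020) accept blocks of any size, but maintain a $p\times p$ matrix. Stochastic gradient methods store $O(p)$ numbers, but their guarantees deteriorate polynomially with the condition number (Jain *et al.*, 2018).

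This leaves a basic question: how much must be stored to do as well as pooling, and how does this amount depend on the block size? We answer it, up to logarithmic factors, for Gaussian regressors that may be polynomially ill-conditioned. The answer depends on the *deficit* of a block,
$$r=(p-n)_+ .$$

- Storing $O(p+r^2)$ numbers is enough to estimate the direction from $O(p\log^2p)$ observations, whatever $\Sigma$, for every link with a SIR signal bounded away from zero. Once $N\gg p\log^4p$, there is no first order loss with respect to pooled SIR (Theorem 1).
- Storing much fewer than $p+r^2$ bits is not enough. If condition numbers of order $p^2\log p$ are allowed, any procedure that guarantees a fixed positive quality needs $S\gtrsim p$ and $N\sqrt S\gtrsim pr/\log^{5/2}p$ (Theorem 2).

For $n=p-p^a$ with $0<a<1$, the storage cost is therefore $p^{\max(1,2a)}$ up to logarithms. The requirement $n>p$ of Chavent *et al.* can be relaxed by about $\sqrt p$ observations, and no method with nearly linear storage can relax it further without losing the pooled sample size.

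Several earlier results are close to these. Dobriban and Sheng (2021) quantify the loss caused by averaging least squares estimates over blocks. That loss diverges as $n/p$ decreases to one. Dagan *et al.* (2019) prove a quadratic memory lower bound for fitting a given system of about $p$ equations, without access to further observations. Sharan *et al.* (2019) and OpenAI (2026) show that limited memory slows down high precision regression with an isotropic design. Sharan *et al.* also ask about the effect of ill-conditioning. Braverman *et al.* (2020) use the smallest eigenvalue of a Wishart matrix to bound the number of matrix-vector products needed for regression. We borrow from them the choice of this ensemble and the idea of reducing an eigenvalue problem to regression. None of these works determines the storage cost as a function of the block size.

Section 2 introduces the estimator, named SIRbs (SIR by back substitution), and gives its accuracy and storage. Section 3 contains the lower bound and the resulting storage law. Section 4 treats multiple indices, and Section 5 concludes. All proofs are in the Appendix.

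## 2 A SIR estimator for blocks of any size: SIRbs

### 2.1 Recall on SIR and storage model

The stream consists of $T$ blocks of $n$ independent copies of $(X,Y)$, and $N=nT$. We assume the following.

- (A1) $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $I_p\preceq\Sigma\preceq\kappa I_p$.
- (A2) The range of $Y$ is divided into $H$ fixed slices.
- (A3) $p\ge2$ and $1\le n\le2p$.

Larger blocks can be cut into pieces of size $p$, which discards less than half of the data. The letters $c,C$ denote positive constants that depend at most on $H$ and may change from line to line. We write $\|x\|_\Sigma^2=x'\Sigma x$.

Let $\mathbb 1_h$ be the indicator that $Y$ falls in slice $h$, and define the *slice coefficients*
$$b_h=\Sigma^{-1}\mathbb E(X\mathbb 1_h),\qquad h=1,\dots,H .$$
They span the space estimated by SIR. Under (1) and (A1), they are collinear with $\beta$ (Li, 1991). Put $e_h=\mathbb 1_h-X'b_h$ and
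$$\xi_h=\frac1N\sum_{i=1}^N\Sigma^{-1}X_ie_{h,i}.$$
Pooled SIR estimates $b_h$ by $b_h+\widehat\Sigma^{-1}\Sigma\xi_h$, where $\widehat\Sigma=N^{-1}\sum_iX_iX_i'$. Thus $\xi_h$ is its first order error.

An *$S$-bit procedure* keeps a state in $\{0,1\}^S$. After each block, the new state is an arbitrary measurable function of the old state and of that block. The estimate is a function of the last state. All these functions may depend on the block number, on $(p,n,T,\kappa)$ and on a random seed independent of the data. The seed and the work done inside a block are not charged.

### 2.2 Population and sample versions of SIRbs

The vector $\mathbb E(X\mathbb 1_h)$ can be estimated by a running mean. The difficulty is to compute $\Sigma^{-1}g$ for a given $g\in\mathbb R^p$ without storing an estimate of $\Sigma$. Set
$$m=\min(p,2r+8),\qquad J=1+\lceil\log_2(p/m)\rceil\le\log_2p,$$
$$p_0=p,\qquad p_j=(p-2^{j-1}m)_+\quad(1\le j\le J).$$
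The groups $G_j=\{p_{j+1}+1,\dots,p_j\}$, $0\le j<J$, partition the coordinates. The subscript $(j)$ denotes the first $p_j$ coordinates of a vector, and $\Sigma_j$ is the covariance matrix of $X_{(j)}$.

**Population version.** The vector $\Sigma^{-1}g$ minimizes $x'\Sigma x-2g'x$. Let $B$ and $\Psi_0$ be the coefficient matrix and the residual covariance in the regression of $X_{G_0}$ on $X_{(1)}$. The last group of coordinates of the minimizer is
$$x_{G_0}=\Psi_0^{-1}(g_{G_0}-B'g_{(1)}).$$
Suppose next that the coordinates of index larger than $p_j$ have been fixed, and let $Z$ be their contribution to $X'x$. The best choice of the other coordinates is
$$\Sigma_j^{-1}\{g_{(j)}-\mathbb E(X_{(j)}Z)\}.\tag{2}$$

**Sample version.** The routine $\mathrm{Solve}(g)$ reads $M$ blocks. It has $J$ stages of $\tau=\lfloor M/J\rfloor$ blocks, and uses $\nu=\min(n,p)$ observations from each block.

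- *Stage 0.* In each block, regress $X_{G_0}$ on $X_{(1)}$ by least squares. This gives a coefficient matrix $\widehat B$ and an $m\times m$ matrix of residual sums of squares and products. Let $\bar g$ be the mean over the blocks of $g_{G_0}-\widehat B'g_{(1)}$, and let $W$ be the sum of the residual matrices. With $\ell=\tau(\nu-p_1)$, set $x_{G_0}=(\ell-m-1)W^{-1}\bar g$. If $p_1=0$, then $\bar g=g$ and $W=\sum_iX_iX_i'$.
- *Stage $j$, for $1\le j<J$.* In each block, compute
$$y=\Big(\sum_iX_{i,(j)}X_{i,(j)}'\Big)^{-1}\Big\{(\nu-p_j-1)g_{(j)}-\sum_iX_{i,(j)}Z_i\Big\}.\tag{3}$$
Set $x_{G_j}$ equal to the mean of the vectors $y_{G_j}$, and discard the other coordinates.

After whitening, each coordinate of $y$ has variance of order $1/(\nu-p_j)$. Only about $\nu-p_j$ coordinates are kept, so the error of a stage stays bounded even when its regression is almost saturated. Fixing these coordinates roughly doubles the number of degrees of freedom at the next stage. Stage 0 is the partialling out of Frisch and Waugh (1933). Treating triangular coordinates according to their degrees of freedom goes back to James and Stein (1961).

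For a given $M\le T/4$, SIRbs has four consecutive phases, run for all $h$ in parallel.

1. On $M$ blocks, compute the mean $g_h$ of $X\mathbb 1_h$.
2. On $M$ blocks, compute $\widetilde b_h=\mathrm{Solve}(g_h)$.
3. On $T-3M$ blocks, compute the mean $\widetilde g_h$ of $X(\mathbb 1_h-X'\widetilde b_h)$.
4. On $M$ blocks, compute $\widehat b_h=\widetilde b_h+\mathrm{Solve}(\widetilde g_h)$.

### 2.3 Accuracy, computational complexity and data storage

**Theorem 1.** *Assume (A1)–(A3), $M\le T/4$ and $Mn\ge32J^2p$. Put $\eta=M/T$.*

*(i) For every $h$, $\mathbb E\|\xi_h\|_\Sigma^2\le Cp/N$ and*
$$\mathbb E\|\widehat b_h-b_h-\xi_h\|_\Sigma^2\le C\,\frac pN\Big(\eta+\frac{J^4p}{\eta^2N}\Big).$$

*(ii) SIRbs stores at most $C(p+r^2)$ numbers between blocks. It can be run as an $S$-bit procedure with*
$$S\le C(p+r^2)J\log(\kappa N),$$
*whose outputs are within $1/N$ of the $\widehat b_h$, in the norm $\|\cdot\|_\Sigma$, with probability at least $1-1/N$.*

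If $N\ge256J^2p$, the choice $M=\lfloor T/4\rfloor$ gives
$$\mathbb E\|\widehat b_h-b_h\|_\Sigma^2\le C\epsilon_N,\qquad\epsilon_N=\frac pN+\Big(\frac{J^2p}N\Big)^2.\tag{4}$$
Under model (1), for any slice with $b_h\ne0$, it follows that $\mathbb E\{1-R^2(\widehat b_h)\}\le C\epsilon_N/\|b_h\|_\Sigma^2$.

If $N/(J^4p)\to\infty$, one can take $\eta$ of order $(J^4p/N)^{1/3}$. The remainder in (i) is then $o(p/N)$, so SIRbs has the first order expansion of pooled SIR. The condition number affects only the word length.

Each block requires $O(np^2+p^3)$ arithmetic operations, as for SIR on one block.

## 3 The storage cannot be reduced

### 3.1 Lower bound and storage law

Let $\mathcal L(\kappa)$ be the set of linear models $Y=X'\beta+\varepsilon$ that satisfy (A1), where $\varepsilon$ is centered Gaussian and independent of $X$, and
$$\mathbb V(X'\beta)\in[1/4,4],\qquad\mathbb V(\varepsilon)\in[1/4,4].$$
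Pooled SIR with two slices handles this whole class with $O(p)$ observations.

**Theorem 2.** *There is a constant $C$ with the following property. Let $\kappa\ge Cp^2\log p$, $N\ge p$ and $S\ge\log p$. The output $\widehat b$ of any $S$-bit procedure satisfies*
$$\inf_{\mathcal L(\kappa)}\mathbb E\,R^2(\widehat b)\le C\min\Big\{\frac Sp,\ \frac Np\cdot\frac{\sqrt S\,\log^{5/2}p}{r}\Big\},$$
*where the second term is infinite if $r=0$.*

Let $S^*$ be the least $S$ for which some $S$-bit procedure has $\mathbb E R^2(\widehat b)\ge1/2$ throughout $\mathcal L(\kappa)$. Theorems 1 and 2 give the main result.

**Corollary 1 (storage law).** *Let $p$ be large enough, $1\le n\le2p$, $\kappa\ge Cp^2\log p$ and $N\ge Cp\log^2p$. Then*
$$c\Big\{p+\frac{r^2}{(N/p)^2\log^5p}\Big\}\le S^*\le C(p+r^2)\log p\,\log(\kappa N).$$
*In particular, if $\kappa\le p^A$ and $N\le p\log^Ap$ for a fixed $A$, then $S^*$ equals $p+(p-n)_+^2$ up to powers of $\log p$.*

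In this last regime the transition is abrupt. If $S\le(p+r^2)p^{-\gamma}$ for a fixed $\gamma>0$, Theorem 2 shows that the worst case quality of every procedure tends to zero.

### 3.2 Detecting a nearly singular covariance matrix

Theorem 2 is deduced from a testing result. Let $G_-$ and $G_+$ be standard Gaussian matrices of sizes $d\times(d-1)$ and $d\times(d+1)$, and put $\Omega_\pm=G_\pm G_\pm'$. The matrix $\Omega_-$ is singular, while $\Omega_+$ is almost surely invertible.

Here we allow more than an $S$-bit state. An *archiving test* writes a record of $S$ bits after each block and may read all its earlier records, in the same way as SIRds reads its earlier directions. Its answer, 0 or 1, is a function of the records and of the seed.

**Theorem 3.** *For every $d\ge3$, there is a function $w$ of $G_-$ with $\mathbb Ew=1$ and $\mathbb Ew^2\le d^3$ such that the following holds. Consider an archiving test on $T$ blocks of size $n<d$, with $S\ge\log d$. For $\delta>0$, let $F(\Omega)$ be the probability that it answers 1 when the observations are independent $\mathcal N(0,\Omega+\delta I_d)$. Then*
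$$\big|\mathbb EF(\Omega_+)-\mathbb E\{wF(\Omega_-)\}\big|\le\frac d\delta\exp\Big\{10T\sqrt{S\log d}-\frac{d-n}2\Big\}.$$

The proof writes the left side in terms of the correlation between the test and one Hermite polynomial, built from a determinant. In an exterior algebra, this polynomial factorizes over the blocks. A moment inequality bounds what $S$ bits can retain about each factor, and a second inequality bounds the product of the factors. Bounding the information in a message through high moments is a familiar method in communication complexity (Gavinsky *et al.*, 2008; Kapralov and Krachun, 2019).

The total gain is only $e^{-(d-n)/2}$, so a loss of $C^d$ in either inequality would destroy the result when the deficit is small. The best constant in the second inequality is the subject of a question of Yang (1962); see also Iwaniec *et al.* (2004). For a factor of fixed degree, the leading order is obtained in *A quantitative de Finetti theorem for fermion pairs* (2026). We need a bound that is uniform in the degrees, and Lemma 4 provides one with a self-contained proof.

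## 4 Extension to multiple indices model

Consider the model $Y=f(X'\beta_1,\dots,X'\beta_K,\varepsilon)$, with an EDR subspace $E$ of known dimension $K$. Theorem 1 makes no assumption on the law of $Y$ given $X$, so it still applies. Under (A1), the columns of $\mathbb B=[b_1,\dots,b_H]$ belong to $E$.

Run SIRbs with $M=\lfloor T/4\rfloor$ to obtain $\widehat{\mathbb B}$. On $T$ further blocks, compute the $H\times H$ empirical second moment matrix of $\widehat{\mathbb B}'X$. Let $\widehat{\mathbb V}$ contain its first $K$ eigenvectors, and let $\widehat E$ be the column space of $\widehat{\mathbb B}\widehat{\mathbb V}$. This requires $H^2$ more stored numbers.

**Theorem 4.** *Assume (A1)–(A3) and $N\ge256J^2p$. Suppose that the $K$th eigenvalue of $\mathbb B'\Sigma\mathbb B$ is at least $\lambda>0$. If $P_E$ and $P_{\widehat E}$ are the $\Sigma$-orthogonal projectors onto $E$ and $\widehat E$, then*
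$$\mathbb E\Big\{1-\frac{\mathrm{Trace}(P_EP_{\widehat E})}K\Big\}\le\frac{C\epsilon_N}\lambda .$$

## 5 Concluding remarks

For Gaussian regressors with polynomial ill-conditioning, the storage needed to work at nearly the pooled sample size is $p+(p-n)_+^2$, up to logarithms. The two terms have a direct meaning. One must keep a direction, and a covariance matrix whose order is the number of observations missing from a block.

Several questions remain open. The powers of $\log p$ in Corollary 1 do not match. The optimal storage is not determined for condition numbers below $p^2\log p$, nor for streams much longer than $p\,\mathrm{polylog}(p)$. The analysis of SIRbs uses exact Wishart moments, so other designs would need a new argument. Finally, the stream is assumed homogeneous: the drifts and aberrant blocks considered by Chavent *et al.* (2014) are not treated here.

## Appendix: Proofs

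### A.1 Proof of Theorem 1

We use two classical facts (Muirhead, 1982; von Rosen, 1988).

**(W1)** Let $A$ be a $k\times k$ Wishart matrix with scale $\Psi$ and $\ell>k+3$ degrees of freedom. Then $(\ell-k-1)A^{-1}g$ has mean $\Psi^{-1}g$, and its covariance matrix is at most
$$\frac{2\,g'\Psi^{-1}g}{\ell-k-3}\,\Psi^{-1}.$$
Indeed, for $\Psi=I$ and $a=\ell-k-1$, the covariance is $\{a\|g\|^2I+(a+2)gg'\}/\{(a+1)(a-2)\}$.

**(W2)** Consider a Gaussian regression with $\nu$ observations, $k$ regressors with Gram matrix $A$, and residual covariance $\Psi$. Given the regressors, the least squares coefficients are unbiased with covariance $A^{-1}\otimes\Psi$. The residual matrix is Wishart with scale $\Psi$ and $\nu-k$ degrees of freedom. It is independent of the regressors and of the coefficients.

**Lemma 1.** *If $Mn\ge32J^2p$, then for every fixed $g$,*
$$\mathbb E\|\mathrm{Solve}(g)-\Sigma^{-1}g\|_\Sigma^2\le C\frac{J^2p}{Mn}\,\|\Sigma^{-1}g\|_\Sigma^2 .$$

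*Proof.* The routine is linear in $g$, so we may assume that $x^*=\Sigma^{-1}g$ satisfies $\|x^*\|_\Sigma=1$. The hypotheses give $\tau\nu\ge Mn/(4J)\ge8Jp$, hence $\tau\ge8J$. If $J\ge2$, then $m=2r+8$ and $\nu-p_j=2^{j-1}m-r$ for $1\le j<J$. Therefore
$$\nu-p_j-3\ge2^{j-2}m\ge|G_j|/2,\qquad\nu-p_1-3\ge m/2.\tag{5}$$

Let $x^{j}$ minimize $\|x-x^*\|_\Sigma^2$ among the vectors whose coordinates beyond $p_j$ equal the computed ones, and let $D_j$ be the minimum. Then $D_0=0$, and $D_J$ is the final squared error. Let $\Psi_j$ be the inverse of the $G_j\times G_j$ block of $\Sigma_j^{-1}$. Minimizing the quadratic form in two steps gives
$$D_{j+1}=D_j+\|x_{G_j}-x^j_{G_j}\|_{\Psi_j}^2 .\tag{6}$$

*Stage 0.* Put $g^\circ=g_{G_0}-B'g_{(1)}$. Then $x^*_{G_0}=\Psi_0^{-1}g^\circ$ and
$$g_{(1)}'\Sigma_1^{-1}g_{(1)}+\|g^\circ\|^2_{\Psi_0^{-1}}=1 .$$
By (W1), (W2) and (5), $\bar g$ is unbiased for $g^\circ$, and $\mathbb E\|\bar g-g^\circ\|^2_{\Psi_0^{-1}}\le2/\tau$. The matrix $W$ is independent of $\bar g$, and is Wishart with scale $\Psi_0$ and $\ell$ degrees of freedom.

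We have $\ell-m-3\ge\tau m/4$ if $J\ge2$, and $\ell-m-3\ge\tau\nu/2$ if $J=1$. In both cases $m/(\ell-m-3)\le4p/(\tau\nu)$. Applying (W1) given $\bar g$ yields
$$\mathbb ED_1\le\frac2\tau+\frac{8p}{\tau\nu}\Big(1+\frac2\tau\Big)\le\frac{Cp}{\tau\nu}.$$

*Stage $j\ge1$.* Condition on the earlier stages. By (W1) and (W2), the vector (3) is unbiased for (2), which equals $x^j_{(j)}$. We have $g_{(j)}'\Sigma_j^{-1}g_{(j)}\le1$ and
$$\mathbb V(Z\mid X_{(j)})\le\|x^j\|_\Sigma^2\le2+2D_j .$$
The two terms of (3) are uncorrelated, since the least squares error is centered given the regressors. Hence the covariance of $y$ is at most $(4+2D_j)\Sigma_j^{-1}/(\nu-p_j-3)$. By (5), (6) and the definition of $\Psi_j$,
$$\mathbb ED_{j+1}\le(1+4/\tau)\,\mathbb ED_j+8/\tau .$$
Since $\tau\ge8J$ and $\nu\le p$, we obtain $\mathbb ED_J\le CJp/(\tau\nu)\le CJ^2p/(Mn)$. □

*Proof of (i).* Drop the index $h$, and put $\epsilon=J^2p/(Mn)$, so that $p/N\le\epsilon\le1/32$. We have $\|b\|_\Sigma\le1$ and $\mathbb E(Xe)=0$. By the Cauchy–Schwarz inequality, $\mathbb E(X'\Sigma^{-1}X\,e^2)\le Cp$. This gives the bound on $\xi$.

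In phase 1, $\mathbb E\|\Sigma^{-1}g-b\|_\Sigma^2\le p/(Mn)$. By Lemma 1, $\Delta=b-\widetilde b$ then satisfies $\mathbb E\|\Delta\|_\Sigma^2\le C\epsilon$.

Phase 3 uses $N_3=(1-3\eta)N\ge N/4$ observations. Let $\xi^{(3)}$ and $\widehat\Sigma^{(3)}$ be the analogues of $\xi$ and $\widehat\Sigma$ on this phase. Then
$$\Sigma^{-1}\widetilde g=\Delta+\xi^{(3)}+\zeta,\qquad\zeta=(\Sigma^{-1}\widehat\Sigma^{(3)}-I)\Delta ,$$
and $\mathbb E\|\zeta\|_\Sigma^2=(p+1)N_3^{-1}\,\mathbb E\|\Delta\|_\Sigma^2\le C\epsilon^2$. It follows that $\mathbb E\|\Sigma^{-1}\widetilde g\|_\Sigma^2\le C\epsilon$. A second application of Lemma 1 gives
$$\mathbb E\|\widehat b-b-\xi^{(3)}\|_\Sigma^2\le C\epsilon^2 .$$
Finally, $\mathbb E\|\xi^{(3)}-\xi\|_\Sigma^2\le Cp(N_3^{-1}-N^{-1})\le C\eta p/N$. Since $\epsilon=J^2p/(\eta N)$, this proves (i).

*Proof of (ii).* The state consists of $W$ and of $O(H)$ vectors of $\mathbb R^p$. Put $Q=\kappa N$. By Markov's inequality and (W1), outside an event of probability $1/N$, all regressors and the inverses of all matrices that are inverted have norm at most $Q^C$. These matrices do not depend on earlier outputs.

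The procedure has $2J+2$ stages in all. On the good event, each stage is an affine map of the stored vectors, with coefficients bounded by $Q^C$. All stored numbers are therefore at most $Q^{CJ}$ in absolute value.

Round the stored numbers after each block to multiples of $Q^{-C'J}$. This creates an error of at most $Q^{(C-C')J}$ per stage. For the rounded matrix $\widetilde W$, this follows from $\widetilde W^{-1}-W^{-1}=\widetilde W^{-1}(W-\widetilde W)W^{-1}$. Later stages multiply the error by at most $Q^{CJ}$. For $C'$ large enough, the final error is at most $1/N$, and each number occupies $O(J\log Q)$ bits. Numbers that overflow are truncated. □

### A.2 Proof of Theorem 3

Write $(a)_k=a(a-1)\cdots(a-k+1)$. For a polynomial $Q$ in a standard Gaussian array $z$, its Wick version is
$$Q^\diamond(z)=\mathbb E_{\tilde z}\,Q(z+\mathrm i\tilde z),$$
where $\tilde z$ is an independent copy of $z$. Transposes never involve complex conjugation.

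We use three standard properties of Hermite polynomials. If $\varphi$ is the standard Gaussian density, then $Q(-\partial)\varphi=Q^\diamond\varphi$. If $Q$ is real and homogeneous, then $\mathbb E(Q^\diamond)^2=Q(\partial)Q$. Wick versions of distinct monomials are orthogonal.

#### Step 1: an identity between the two Wishart laws

For $z_1,\dots,z_N\in\mathbb R^d$, let $P(z)$ be the Wick version of $\det(\sum_iz_iz_i')$.

**Lemma 2.** *There is a function $w$ of $G_-$, with $\mathbb Ew=1$ and $\mathbb Ew^2\le d^3$, such that the following holds. Let $\phi$ be a measurable function of $N$ observations with values in $[0,1]$, and let $F(\Omega)$ be its mean under $\mathcal N(0,\Omega+\delta I)^{\otimes N}$. Then*
$$\big|\mathbb EF(\Omega_+)-\mathbb E\{wF(\Omega_-)\}\big|\le\frac{d}{\delta\,d!}\ \sup_{\Gamma\succ0}\big|\mathbb E\{\phi(\Gamma^{1/2}z_1,\dots,\Gamma^{1/2}z_N)P(z)\}\big| .$$

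*Proof.* Let $\chi_k(A)$ be the sum of the principal $k\times k$ minors of $A$. Put $Q_k(G_-)=\chi_k(G_-G_-')$ and
$$w=\sum_{k=0}^{d-1}\frac{Q_k^\diamond(G_-)}{(d-1)_k}.$$

By the Cauchy–Binet formula, $Q_k$ is the sum of the squares of the $k\times k$ minors of $G_-$. Two different squares have no monomial in common. Cayley's identity for $k\times k$ matrices (see Caracciolo *et al.*, 2013) states that
$$\det(\partial)\det{}^s=s(s+1)\cdots(s+k-1)\det{}^{s-1}.$$
It gives $\det(\partial)^2\det^2=k!\,(k+1)!$. Hence $\mathbb Ew=1$ and
$$\mathbb Ew^2=\sum_{k=0}^{d-1}\binom dk\binom{d-1}k\frac{k!\,(k+1)!}{(d-1)_k^2}=\sum_{k=0}^{d-1}\frac{(k+1)d}{d-k}\le d^3 .$$

Let $\Theta\succeq0$. Weighting the law of $G_-$ by $e^{-\mathrm{tr}(\Theta\Omega_-)/2}$ gives total mass $\det(I+\Theta)^{-(d-1)/2}$. After normalization, the columns are independent $\mathcal N(0,(I+\Theta)^{-1})$. The columns $y$ of $G_-+\mathrm i\widetilde G_-$ are then independent, with
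$$\mathbb E(yy')=U:=(I+\Theta)^{-1}-I .$$
The square of a $k\times k$ minor with row set $\mathcal I$ has mean $k!\det U_{\mathcal I\mathcal I}$. Thus $Q_k^\diamond$ has mean $(d-1)_k\,\chi_k(U)$. Since $\sum_{k<d}\chi_k(U)=\det(I+U)-\det U$, we get
$$\mathbb E\{we^{-\mathrm{tr}(\Theta\Omega_-)/2}\}=\frac{1-\det(-\Theta)}{\det(I+\Theta)^{(d+1)/2}}=\{1-\det(-\Theta)\}\,\mathbb Ee^{-\mathrm{tr}(\Theta\Omega_+)/2}.\tag{7}$$

Let $\varphi_\Omega$ be the density of $\mathcal N(0,\Omega+\delta I)^{\otimes N}$. Its Fourier transform at $(\theta_1,\dots,\theta_N)$ is $e^{-\mathrm{tr}\{\Theta(\Omega+\delta I)\}/2}$, with $\Theta=\sum_i\theta_i\theta_i'$. Multiplication by $\det(-\Theta)$ corresponds to the operator $\mathcal D=\det(\sum_i\partial_{x_i}\partial_{x_i}')$. Since $\delta>0$, Fourier inversion and Fubini's theorem apply, and (7) becomes
$$\mathbb E\varphi_{\Omega_+}-\mathbb E(w\varphi_{\Omega_-})=\mathbb E\,\mathcal D\varphi_{\Omega_+}.$$
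With $\Gamma=\Omega+\delta I$ and $x_i=\Gamma^{1/2}z_i$, we have $\mathcal D\varphi_\Omega(x)=(\det\Gamma)^{-1}P(z)\varphi_\Omega(x)$.

It remains to integrate against $\phi$ and to bound $\mathbb E\det(\Omega_++\delta I)^{-1}$. This determinant is at least $\delta$ times the leading principal minor of $\Omega_+$ of order $d-1$. That minor is a product of independent chi-square variables with $3,4,\dots,d+1$ degrees of freedom. Its inverse has mean $1/(d-1)!$. □

#### Step 2: moments of the contribution of one block

In an exterior algebra, the monomials in an orthonormal basis are taken to be orthonormal. We write products without the sign $\wedge$, and $\mathrm{top}(\cdot)$ denotes the coefficient of the volume form.

Consider the exterior algebra of $\mathbb R^{2d}$, with generators $u_1,v_1,\dots,u_d,v_d$ in this order. Let $\mathcal E_k$ be the span of the monomials with $k$ factors $u_i$ and $k$ factors $v_j$. For a $d\times d$ matrix $A$, put
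$$\omega(A)=\sum_{i,j}A_{ij}u_iv_j .$$
These elements commute, $\omega(zz')^2=0$, and $\mathrm{top}\{\exp\omega(A)\}=\det A$. Hence $\det(\sum_iz_iz_i')=\mathrm{top}\prod_i\{1+\omega(z_iz_i')\}$. Taking Wick versions gives
$$P(z)=\mathrm{top}\prod_{i=1}^N\{1+\omega(z_iz_i'-I)\}.\tag{8}$$
Let $\mathcal Z_k$ be the component in $\mathcal E_k$ of $\prod_{i=1}^n\{1+\omega(z_iz_i'-I)\}$. It vanishes for $k>n$.

**Lemma 3.** *For $n<d$, $q\ge2$ and $B\in\mathcal E_k$,*
$$\|\langle B,\mathcal Z_k\rangle\|_{L^q}^2\le d^{6q}\,(n)_k\,k!\,\|B\|^2 .$$

*Proof.* We use a consequence of the Gaussian logarithmic Sobolev inequality (Aida and Stroock, 1994). If $\psi$ is locally Lipschitz, and $\psi$ and $\nabla\psi$ have polynomial growth, then
$$\|\psi\|_{L^q}^2\le\|\psi\|_{L^2}^2+(q-2)\,\big\||\nabla\psi|\big\|_{L^q}^2 .\tag{9}$$

Let $a_i$ and $b_j$ be the adjoints of left multiplication by $u_i$ and $v_j$. Put $a(z)=\sum_iz_ia_i$ and $b(z)=\sum_jz_jb_j$. These operators anticommute, and have norm $\|z\|$. The adjoint of multiplication by $\omega(A)$ is $\iota(A)=\sum_{i,j}A_{ij}b_ja_i$.

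We first record two bounds for a unit vector $B\in\mathcal E_k$. The function $z\mapsto\|a(z)B\|$ is 1-Lipschitz and has second moment $k$. The same holds with $b$ in place of $a$. By (9),
$$\big\|\,\|a(z)B\|\,\big\|_{L^q}^2\le k+q,\qquad\big\|\,\|b(z)B\|\,\big\|_{L^q}^2\le k+q.\tag{10}$$
Next,
$$\mathbb E\|\iota(zz'-I)B\|^2=\sum_{i,j}\|b_ja_iB\|^2+\sum_{i,j}\langle B,a_i^*b_j^*b_ia_jB\rangle .$$
The first sum equals $k^2$. Since $b_j^*b_i=\delta_{ij}-b_ib_j^*$, the second equals $k-\|\sum_jb_j^*a_jB\|^2$. Hence
$$\mathbb E\|\iota(zz'-I)B\|^2\le k(k+1).\tag{11}$$

Now let $B=\sum_kB_k$ with $B_k\in\mathcal E_k$. Define
$$\gamma_k=\prod_{l=1}^k(l+1+q),\qquad|B|_j^2=\sum_k(j)_k\gamma_k\|B_k\|^2,$$
$$f_j(B)=\Big\langle B,\prod_{i\le j}\{1+\omega(z_iz_i'-I)\}\Big\rangle .$$
We claim that
$$\|f_j(B)\|_{L^q}^2\le|B|_j^2\prod_{i\le j}(1+4q/i).\tag{12}$$
This is clear for $j=0$. For $j\ge1$, we have $f_j(B)=f_{j-1}(B+\iota(z_jz_j'-I)B)$. Condition on $z_j$ and use induction. It is then enough to show that
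$$\psi(z)=|B+\iota(zz'-I)B|_{j-1}$$
satisfies $\|\psi\|_{L^q}^2\le(1+4q/j)|B|_j^2$.

Since $\iota(zz'-I)$ is centered, (11) gives
$$\mathbb E\psi^2\le\sum_k\{(j-1)_k\gamma_k+k(k+1)(j-1)_{k-1}\gamma_{k-1}\}\|B_k\|^2\le|B|_j^2 .$$
Here we used $(k+1)\gamma_{k-1}\le\gamma_k$ and $(j-1)_k+k(j-1)_{k-1}=(j)_k$.

The derivative of $\iota(zz')$ in a unit direction $y$ is $b(y)a(z)-a(y)b(z)$. Therefore
$$|\nabla\psi|^2\le2\sum_{k\ge1}(j-1)_{k-1}\gamma_{k-1}\{\|a(z)B_k\|^2+\|b(z)B_k\|^2\}.$$
By (10) and the triangle inequality in $L^{q/2}$,
$$\big\||\nabla\psi|\big\|_{L^q}^2\le4\sum_{k\ge1}(j-1)_{k-1}\gamma_k\|B_k\|^2\le\frac4j|B|_j^2 .$$
Now (9) proves (12).

Finally, Bernoulli's inequality gives $\prod_{i\le n}(1+4q/i)\le(n+1)^{4q}$ and $\gamma_k\le k!\,(k+1)^{q+1}$. We may assume $k\le n<d$, and the lemma follows. □

#### Step 3: norms of exterior products

**Lemma 4.** *Let $A$ and $B$ be forms on $\mathbb R^{2d}$ of degrees $2a$ and $2k$, and let $l=d-a-k\ge0$. With the convention $0^0=1$,*
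$$\|AB\|^2\le\frac{(d-a)^{d-a}(d-k)^{d-k}(d-l)^{d-l}}{a^a\,k^k\,l^l\,d^d}\,\|A\|^2\|B\|^2.\tag{13}$$
*Consequently, if $A_t$ has degree $2k_t$ and $k_1+\dots+k_T=d$, then*
$$|\mathrm{top}(A_1\cdots A_T)|\le d!\,(9d)^{T/2}\prod_{t=1}^T\frac{\|A_t\|}{\sqrt{k_t!\,(d)_{k_t}}}.\tag{14}$$

*Proof.* If one of $a,k,l$ vanishes, the constant in (13) is 1 and the inequality is immediate. Assume that all three are positive.

Put $V=\mathbb R^{2d}$, and work in the exterior algebra of $V\otimes\mathbb R^2$. For $e\in\mathbb R^2$, let $A[e]$ be the image of $A$ under the algebra homomorphism induced by $v\mapsto v\otimes e$. Let $e^\perp$ be $e$ rotated by a right angle. Let $A^\star$ be the Hodge dual of $A$ in $V$, defined by $\mathrm{top}(A_0A^\star)=\langle A_0,A\rangle$ for all $A_0$. Then $\|A^\star\|=\|A\|$ and $A^{\star\star}=\pm A$. In any exterior algebra, $|\mathrm{top}(y_1y_2)|\le\|y_1\|\|y_2\|$.

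*A duality formula.* Let $A_1,A_2$ be homogeneous forms on $V$, and let $e,f\in\mathbb R^2$ be linearly independent. For every form $y$ on $V\otimes\mathbb R^2$,
$$\langle y,A_1[e]A_2[f]\rangle=\pm\det(e,f)^{\deg A_1+\deg A_2-2d}\ \mathrm{top}\big(y\,A_1^\star[f^\perp]\,A_2^\star[e^\perp]\big).\tag{15}$$
For the standard basis $(e_1,e_2)$, this says that the Hodge dual of $A_1[e_1]A_2[e_2]$ is $\pm A_1^\star[e_1]A_2^\star[e_2]$. One checks this on products $y=B_1[e_1]B_2[e_2]$, and the sign depends only on the degrees.

In general, let $L$ be the matrix with columns $e,f$. It induces an algebra automorphism that sends $A[x]$ to $A[Lx]$ and multiplies $\mathrm{top}$ by $(\det L)^{2d}$. Its adjoint is induced by $L'$. The left side of (15) therefore equals
$$\pm(\det L)^{2d}\,\mathrm{top}\big(y\,A_1^\star[L'^{-1}e_1]\,A_2^\star[L'^{-1}e_2]\big).$$
Since $L'^{-1}e_1=\pm f^\perp/\det L$ and $L'^{-1}e_2=\pm e^\perp/\det L$, formula (15) follows by homogeneity.

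*First application.* Let $e,f$ be independent unit vectors. Take $A_1=A$, $A_2=A^\star$ and $y=A[e]A^\star[f]$. The exponent in (15) vanishes. Reordering the factors gives
$$\|A[e]A^\star[f]\|^2=\big|\mathrm{top}\big(A[e]A[e^\perp]\cdot A^\star[f]A^\star[f^\perp]\big)\big|\le\|A\|^4.\tag{16}$$
The last step holds because each of the two products has its factors in orthogonal copies of $V$, and so has norm $\|A\|^2$.

*Second application.* Let $g$ be a third unit vector, orthogonal to neither $e$ nor $f$. Take $A_1=A$, $A_2=B$ and $y=(AB)[g]$. The adjoint of $A_0\mapsto A_0[g]$ is the homomorphism induced by $v\otimes x\mapsto(g'x)v$. The left side of (15) is thus $(g'e)^{2a}(g'f)^{2k}\|AB\|^2$. Using (16), we obtain
$$(g'e)^{2a}(g'f)^{2k}\det(e,f)^{2l}\,\|AB\|^2=\big|\mathrm{top}\big(A[g]A^\star[f^\perp]\cdot B[g]B^\star[e^\perp]\big)\big|\le\|A\|^2\|B\|^2 .$$

Put $(\alpha_1,\alpha_2,\alpha_3)=(a,k,l)/d$, and choose $g=(1,0)'$ and
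$$e=\frac{(\sqrt{\alpha_1},\ \sqrt{\alpha_2\alpha_3})'}{\sqrt{(1-\alpha_2)(1-\alpha_3)}},\qquad f=\frac{(\sqrt{\alpha_2},\ -\sqrt{\alpha_1\alpha_3})'}{\sqrt{(1-\alpha_1)(1-\alpha_3)}}.$$
These are unit vectors, and $\det(e,f)^2=\alpha_3/\{(1-\alpha_1)(1-\alpha_2)\}$. Substitution gives (13).

*The product of $T$ forms.* Apply (13) successively with $a=k_1+\dots+k_{t-1}$ and $k=k_t$. The constants telescope to
$$d^{2d}\prod_{t=1}^T\frac{(d-k_t)^{d-k_t}}{k_t^{k_t}\,d^d}.$$
For integers $0\le x\le d$, we have $x^x\le \mathrm e^xx!\le3\sqrt d\,x^x$. The exponential factors cancel because $\sum_tk_t=d$. The last display is therefore at most $d!^2(9d)^T/\prod_t\{k_t!\,(d)_{k_t}\}$, which is (14). □

#### Step 4: conclusion

Fix the seed of the test and the matrix $\Gamma$ of Lemma 2. Write the observations as $\Gamma^{1/2}z_i$. Given the earlier records, the record $s_t$ partitions the values of block $t$ into at most $2^S$ sets $\mathcal R_t(s_1,\dots,s_t)$. The event that the archive equals $s=(s_1,\dots,s_T)$ is the product of these sets. By (8) and the independence of the blocks,
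$$\mathbb E\{P(z)\mathbb 1(\text{archive}=s)\}=\sum_{k_1+\dots+k_T=d}\mathrm{top}\prod_{t=1}^T\mathbb E\{\mathcal Z_{k_t}\mathbb 1_{\mathcal R_t(s_1,\dots,s_t)}\}.\tag{17}$$

Consider any partition $(\mathcal R_i)$ of the values of one block into at most $2^S$ sets. Let $B_i$ be a unit vector in the direction of $\mathbb E(\mathcal Z_k\mathbb 1_{\mathcal R_i})$. By Lemma 3 with $q=2\sqrt{S/\log d}\ge2$,
$$\sum_i\|\mathbb E(\mathcal Z_k\mathbb 1_{\mathcal R_i})\|\le\mathbb E\max_i|\langle B_i,\mathcal Z_k\rangle|\le2^{S/q}d^{3q}\sqrt{(n)_kk!}\le\mathrm e^{7\sqrt{S\log d}}\sqrt{(n)_kk!}.$$

Apply (14) to (17), and sum over $s_T,s_{T-1},\dots,s_1$ in this order. There are at most $(d+1)^T$ tuples $(k_t)$. For each of them,
$$\prod_t\frac{(n)_{k_t}}{(d)_{k_t}}\le(n/d)^d\le\mathrm e^{-(d-n)} .$$
Moreover $3\sqrt d\,(d+1)\le d^3\le\mathrm e^{3\sqrt{S\log d}}$. Hence
$$\sum_s\big|\mathbb E\{P(z)\mathbb 1(\text{archive}=s)\}\big|\le d!\,\exp\Big\{10T\sqrt{S\log d}-\frac{d-n}2\Big\}.$$
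The answer of the test is a function of the archive. Averaging over the seed and applying Lemma 2 proves Theorem 3. □

### A.3 Proof of Theorem 2

We may assume that $p$ is large. Let $\rho$ be the infimum in the statement.

*The first bound.* Take $\Sigma=I$, $\mathbb V(\varepsilon)=1$, and $\beta$ uniform on the unit sphere. Given the seed, the output has at most $2^S$ possible directions. For each unit vector $u$, $\mathbb P\{(u'\beta)^2>t\}\le2\mathrm e^{-pt/2}$. A union bound and integration give $\rho\le CS/p$.

*Preliminary reductions for the second bound.* Let $r\ge1$. We may assume $\rho\ge C_1/p$ for a large constant $C_1$, since otherwise the bound holds.

We may also assume $n\ge p/4$. Otherwise, merge groups of $\lfloor p/(2n)\rfloor$ consecutive blocks, and complete the last group with observations that are ignored. The procedure is still an $S$-bit procedure. The new block size lies in $[p/4,p/2]$, so the new deficit is at least $r/2$. In all cases, the number of blocks now satisfies $T\le5N/p$.

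Set
$$d=p+1,\qquad L=\lceil7\log d\rceil,\qquad\delta=\frac1{64dL},\qquad\sigma_0^2=4d\delta,\qquad\kappa_0=\frac{10d}\delta .$$
By assumption, $\kappa\ge\kappa_0$. We build an archiving test for observations from $\mathcal N(0,\Omega+\delta I_d)$. It makes $L$ independent trials, and answers 1 if at least one of them succeeds.

*Description of a trial.* Draw a uniform orthogonal matrix from the seed, and apply it to all observations of the trial. Write a rotated observation as $(V,\sqrt\delta X)$, with $V\in\mathbb R$ and $X\in\mathbb R^p$. Start from $b=0$, and let $\sigma^2=\mathbb V(V-X'b)$ denote the current residual variance. Perform at most $I_0=\lceil C_2\rho^{-1}\log p\rceil$ rounds, each made of three steps on fresh blocks.

1. On one block, compute the mean of $(V-X'b)^2$. Record the power of two $\widehat\sigma^2\in[2^{-p},2^p]$ that is nearest to it on a logarithmic scale. If $\widehat\sigma^2\le4\sigma_0^2$, stop: the trial succeeds.
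2. On $T$ blocks, run the given procedure with a fresh seed and with responses $Y=(V-X'b)/\widehat\sigma+\varepsilon_0$. The noises $\varepsilon_0$ are independent standard Gaussian variables. Record the successive states. Let $u$ be the output, normalized so that $\|u\|=1$ (a zero output is replaced by any unit vector).
3. On one block, regress $V-X'b$ on $X'u$. Truncate the coefficient to $[-2\widehat\sigma,2\widehat\sigma]$, round it to a multiple $t$ of $p^{-3}\widehat\sigma$, and record it. Replace $b$ by $b+tu$.

The vector $b$ is always a function of the archive and of the seed. Each record has at most $CS$ bits. The test reads at most
$$T_1=LI_0(T+2)\le CT\rho^{-1}\log^2p$$
blocks.

Let $\sigma_*^2=\min_b\mathbb V(V-X'b)$. It is the reciprocal of the first diagonal entry of the inverse of the rotated covariance matrix. In particular $\sigma^2\ge\sigma_*^2\ge\delta$. Since $n\ge p/4$, chi-square concentration shows that in each round, outside an event of conditional probability $\mathrm e^{-cp}$,
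$$\min(\sigma^2,2^p)/2\le\widehat\sigma^2\le2\sigma^2.\tag{18}$$
There are $O(p\log^2p)$ rounds in all, so (18) holds in every round with probability $1-o(1)$.

*The invertible case.* Let $\Omega=\Omega_+$. Its law is rotation invariant, and $1/(\Omega_+^{-1})_{11}$ is chi-square with two degrees of freedom. Adding $\delta I$ can only increase $\sigma_*^2$, so $\mathbb P(\sigma_*^2\le x)\le x/2$. Under (18), a trial can succeed only if $\sigma_*^2\le8\sigma_0^2$. Thus
$$\mathbb EF(\Omega_+)\le4L\sigma_0^2+o(1)=\tfrac14+o(1).\tag{19}$$

*The singular case.* Fix a singular $\Omega$ with $\|\Omega\|\le9d$. With probability at least $1/2$, the squared first coordinate of a rotated unit null vector of $\Omega$ is at least $1/(4d)$. In that case $\sigma_*^2\le\sigma_0^2$. Fix such a rotation. The covariance matrix of $X$ lies between $I$ and $\kappa_0I$.

Call a round *regular* if $\widehat\sigma^2/\sigma^2\in[1/2,2]$ and the trial does not stop in it. In a regular round, $\sigma^2>2\sigma_0^2\ge2\sigma_*^2$. The model submitted in step 2 has signal variance $(\sigma^2-\sigma_*^2)/\widehat\sigma^2\in[1/4,2]$ and noise variance $1+\sigma_*^2/\widehat\sigma^2\in[1,2]$. It therefore belongs to $\mathcal L(\kappa)$, and $\mathbb ER^2(u)\ge\rho$.

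The squared correlation between $V-X'b$ and $X'u$ is
$$R^2(u)(1-\sigma_*^2/\sigma^2)\ge R^2(u)/2 .$$
The population coefficient $t^*$ in step 3 satisfies $|t^*|\le\sigma\le2\widehat\sigma$, so truncation does not increase the error. By (W1) and (W2),
$$\mathbb V(X'u)\,\mathbb E\{(t-t^*)^2\mid u\}\le\frac{2\sigma^2}{n-2}+4\sigma^2\kappa_0p^{-6}\le\frac{C\sigma^2}p .$$
Consequently, a regular round multiplies the conditional mean of $\sigma^2$ by at most $1-\rho/2+C/p\le1-\rho/4$.

Let $\sigma_i^2$ be the residual variance at the start of round $i$, and let $\mathcal A_i$ be the event that the first $i$ rounds are regular. We have shown that
$$\mathbb E(\sigma_{i+1}^2\mathbb 1_{\mathcal A_i})\le10d\,(1-\rho/4)^i .$$
On $\mathcal A_{I_0}$ we have $\sigma_{I_0}^2>2\sigma_0^2$. Markov's inequality therefore gives $\mathbb P(\mathcal A_{I_0})\le1/4$ when $C_2$ is large. It also gives $\mathbb P(\mathcal A_i,\ \sigma_{i+1}^2>2^p)\le10d\,2^{-p}$. Together with (18), this shows that with probability at least $3/4-o(1)$, there is a first nonregular round and the trial succeeds in it.

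Taking the rotation into account, each trial succeeds with probability at least $1/4$. Hence
$$1-F(\Omega)\le(3/4)^L\le d^{-2}.$$
Also $\mathbb P(\|\Omega_-\|>9d)\le\mathrm e^{-d/2}$, by the standard bound on the norm of a Gaussian matrix. The Cauchy–Schwarz inequality gives
$$\mathbb E\{wF(\Omega_-)\}\ge1-d^{3/2}(d^{-4}+\mathrm e^{-d/2})^{1/2}=1-o(1).\tag{20}$$

*Conclusion.* By (19) and (20), the left side in Theorem 3 is at least $1/2$. Therefore
$$\frac r2\le CT_1\sqrt{S\log d}+\log(2d/\delta)\le\frac{CT\sqrt S\log^{5/2}p}\rho .$$
Since $T\le5N/p$, this is the second bound. □

### A.4 Proof of Corollary 1

A procedure with fewer than $\log p$ bits is also a $\lceil\log p\rceil$-bit procedure. The first bound of Theorem 2 therefore gives $S^*\ge cp$. The second gives $S^*\ge cr^2(p/N)^2/\log^5p$.

For the upper bound, use the slices $\{Y>0\}$ and $\{Y\le0\}$. On $\mathcal L(\kappa)$, we have $b_1=\beta/\sqrt{2\pi\mathbb V(Y)}$, so $\|b_1\|_\Sigma^2\ge1/(34\pi)$. For every $b$,
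$$1-R^2(b)\le\|b-b_1\|_\Sigma^2/\|b_1\|_\Sigma^2 .$$
By (4) and Theorem 1(ii), the rounded version of SIRbs satisfies $\mathbb E(1-R^2)\le C\epsilon_N$. This is at most $1/2$ when $N\ge Cp\log^2p$ with $C$ large enough. □

### A.5 Proof of Theorem 4

Put $\Delta=\|\Sigma^{1/2}(\widehat{\mathbb B}-\mathbb B)\|$, the operator norm. By (4), $\mathbb E\Delta^2\le C\epsilon_N$. Let $A=\widehat{\mathbb B}'\Sigma\widehat{\mathbb B}$, and let $\widehat A$ be its empirical version on the further blocks.

Chebyshev's inequality, applied after whitening on the range of $A$, gives $A/2\preceq\widehat A\preceq2A$ with probability at least $1-C/N$. Markov's inequality gives $\Delta^2\le\lambda/4$ with probability at least $1-C\epsilon_N/\lambda$.

On these two events, the $K$th eigenvalues of $A$ and $\widehat A$ are at least $\lambda/4$ and $\lambda/8$. Every unit vector $v$ in the column space of $\widehat{\mathbb V}$ then satisfies
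$$\|\widehat{\mathbb B}v\|_\Sigma^2\ge\lambda/16,\qquad\|\widehat{\mathbb B}v-\mathbb Bv\|_\Sigma\le\Delta,\qquad\mathbb Bv\in E .$$
Thus $\widehat E$ has dimension $K$, and each of its principal angles with $E$ has squared sine at most $16\Delta^2/\lambda$. Outside these events the loss is at most one. Since $\lambda\le H$, the result follows. □
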